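\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\la}{\lambda}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wM}{\widetilde{M}}
\newcommand{\wN}{\widetilde{N}}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Perturbation Theorem\\ for Dual Minimal Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real or complex polynomial matrix with more columns than rows has
full-Sylvester-rank if each of its Sylvester matrices has full rank. Van Dooren
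and Dopico proved that such a matrix is a minimal basis, that the property
survives small perturbations which respect the degree bound, and that every dual
minimal basis then lies within an explicit distance of a dual minimal basis of
the perturbed matrix. We give a short proof of this theorem from the definition
of a minimal basis and elementary linear algebra. It uses neither the classical
rank characterization of minimal bases nor the equality of the degree sums of
dual minimal bases, and it needs no estimate on the leading coefficients of the
perturbed dual basis. The resulting theorem is stronger: the admissible size of
the perturbation does not depend on the chosen dual basis, and the factor $2$ in
the original bound can be replaced by any number larger than $1$. In general it
cannot be replaced by a number smaller than $1$. Short proofs of the accompanying
theorems on robustness, on a finite rank test, and on genericity are also given.
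\end{abstract}

{\small
\noindent\textbf{Key words.} minimal bases, dual minimal bases, Sylvester
matrices, perturbations, robustness, genericity

\noindent\textbf{AMS subject classification.} 15A54, 15A60, 15B05, 65F35
}

\section{Introduction}\label{sec.intro}

Minimal bases of rational vector spaces have been a standard tool in linear
systems theory and coding theory since the work of Forney \cite{For75}; see also
\cite{Kai80}. More recently, pairs of dual minimal bases have been used to build
linearizations of polynomial matrices. The backward error analysis of these
linearizations leads to two questions. If a minimal basis is perturbed, is it
still a minimal basis? If so, how much must a dual minimal basis be changed to
remain dual to it? For the pencils that occur in block Kronecker linearizations,
the answers were found by Dopico, Lawrence, P\'erez, and Van Dooren \cite{DLPV}.

Van Dooren and Dopico \cite{VD} developed a general theory. It culminates in
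\cite[Theorem 7.1]{VD}, which answers both questions, with explicit bounds, for
all polynomial matrices with full-Sylvester-rank. Their proof has an algebraic
part and an analytic part. The algebraic part starts from three earlier theorems:
Forney's rank characterization of minimal bases, his equality between the degree
sums of dual minimal bases, and a recurrence of Bitmead, Kung, Anderson, and
Kailath \cite{BKAK} that relates minimal indices to ranks of Sylvester matrices.
These are combined into a finite rank test for minimality, from which the
structure of full-Sylvester-rank matrices is deduced \cite[Sections 3 and 4]{VD}.
The analytic part makes a minimum norm correction to the dual basis, and then
estimates the leading coefficients of the corrected matrix in order to show that
it is a minimal basis. This last step requires a hypothesis on the perturbation
that depends on the conditioning of the dual basis. The same method was extended
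in \cite{DV} to matrices with a separate degree bound for each row. We are not
aware of a different proof.

The purpose of this paper is to prove the theorem directly. Two observations
account for the simplification. First, if a Sylvester matrix of $M(\la)$ has full
row rank, then a lower bound for the degree of any nonzero polynomial vector in
the row space of $M(\la)$ is obtained by testing it on two monomial vectors. Thus
$M(\la)$ is minimal by definition (Lemma \ref{lem.onto}). Together with a count
of three dimensions, this replaces the algebraic part and the three theorems on
which it rests. Second, there is no need to prove that the corrected dual basis
is minimal. If it is not, it becomes minimal when we add to it a small multiple
of any minimal basis of the new null space with matching row degrees. This
removes the estimate on the leading coefficients, and with it the hypothesis on
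the conditioning of the dual basis.

The other ingredients are known, and we include their proofs. From \cite{VD} we
keep the notion of full-Sylvester-rank, its reduction to two rank conditions, the
norm inequality \eqref{eq.norm} with its use in preserving ranks, and the minimum
norm correction, which we regard as an orthogonal projection. The projection is
estimated by a classical inequality for matrices of equal rank \cite{Wed73,SS90}.
Building a minimal basis one degree at a time, as in Lemma \ref{lem.degrees}, is
also classical; see \cite{Kai80} and the treatment by filtrations in
\cite{Mac21}. Since it costs nothing, we allow separate degree bounds for the
rows, as in \cite{DV}.

Section \ref{sec.prelim} fixes the notation. Sections \ref{sec.full} and
\ref{sec.pert} contain the whole proof of the perturbation theorem, which is
Theorem \ref{thm.main}; the original statement is Corollary \ref{cor.VD}. Section
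\ref{sec.revisit}, which is not needed for that proof, gives short proofs of the
other principal results of \cite{VD}, namely Theorems 3.7, 5.1, and 6.3 there.
Section \ref{sec.concl} contains the conclusions.

\section{Preliminaries}\label{sec.prelim}

Throughout, $\FF$ is $\mathbb{R}$ or $\mathbb{C}$, and $\FF[\la]$ and $\FF(\la)$
denote the polynomials and the rational functions over $\FF$. We usually omit the
argument $\la$. The degree of a polynomial vector is the largest degree of its
entries, with $\deg 0=-\infty$, and $e_1,\dots,e_m$ is the standard basis of
$\FF^m$.

\begin{definition}\label{def.minimal}
A basis of a subspace of $\FF(\la)^q$ is a \emph{minimal basis} if it consists of
polynomial vectors and no other such basis has a smaller sum of degrees. A
polynomial matrix is called a minimal basis if its rows form a minimal basis of
their span. Minimal bases $M\in\FF[\la]^{m\times(m+n)}$ and
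$N\in\FF[\la]^{n\times(m+n)}$ are \emph{dual} if $MN^T=0$.
\end{definition}

Thus $N$ is dual to a minimal basis $M$ exactly when the columns of $N^T$ form a
minimal basis of the $n$-dimensional space
$\mathcal{N}(M)=\{x\in\FF(\la)^{m+n}:Mx=0\}$.

Fix integers $m,n\ge1$ and $d_1,\dots,d_m\ge0$ with $\delta:=d_1+\dots+d_m>0$.
Let $\cP$ be the space of $m\times(m+n)$ polynomial matrices whose $i$th row has
degree at most $d_i$ for each $i$. The setting of \cite{VD} is the \emph{uniform
case} $d_1=\dots=d_m=d$, in which $\delta=md$. For $k\ge0$, define the
$\FF$-vector spaces
\[
E_k=\{x\in\FF[\la]^{m+n}:\deg x<k\},\qquad
G_k=\{y\in\FF[\la]^{m}:\deg y_i<k+d_i\ \text{for all } i\}.
\]
Their dimensions are
\begin{equation}\label{eq.dim}
\dim E_k=mk+nk,\qquad \dim G_k=mk+\delta .
\end{equation}

\begin{definition}\label{def.sylv}
For $M\in\cP$ and $k\ge1$, the \emph{Sylvester matrix} $S_k(M)$ is the matrix, in
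the monomial bases, of the map $E_k\to G_k$, $x\mapsto Mx$. We say that $M$ has
\emph{full-Sylvester-rank} if $S_k(M)$ has full rank for every $k\ge1$.
\end{definition}

In the uniform case these are the block Toeplitz matrices of \cite{VD}, and in
general they are the trimmed Sylvester matrices of \cite{DV}. We identify them
with the maps they represent. By \eqref{eq.dim}, full rank means injectivity when
$k\le\delta/n$ and surjectivity when $k\ge\delta/n$. Accordingly, we put
\begin{equation}\label{eq.kt}
k'=\lceil\delta/n\rceil,\qquad t=nk'-\delta,\qquad
J=\{\lfloor\delta/n\rfloor,\lceil\delta/n\rceil\}.
\end{equation}
Then $0\le t<n$. The set $J$ is $\{k'-1,k'\}$ if $t>0$ and $\{k'\}$ if $t=0$.

For $k\ge0$, let $K_k(M)=E_k\cap\mathcal{N}(M)$, which is the kernel of $S_k(M)$
when $k\ge1$. Let $L_k(M)\subseteq\FF^{m+n}$ consist of the coefficients of
$\la^k$ of the vectors in $K_{k+1}(M)$. Multiplication by $\la$ preserves
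$\mathcal{N}(M)$, and a vector of $K_{k+1}(M)$ lies in $K_k(M)$ exactly when its
coefficient of $\la^k$ vanishes. Hence
\begin{equation}\label{eq.L}
L_k(M)\subseteq L_{k+1}(M),\qquad \dim L_k(M)=\dim K_{k+1}(M)-\dim K_k(M).
\end{equation}

The Euclidean norm of the list of all coefficients is written $\|x\|$ for a
polynomial vector and $\|N\|_F$ for a polynomial matrix. For $P\in\cP$, we write
$\|P\|_2$ for the spectral norm $\|S_1(P)\|_2$. These are the norms used in
\cite{VD}. If $x=\sum_{j<k}\la^jx_j\in E_k$, then
$\|Px\|\le\sum_{j<k}\|Px_j\|\le\sqrt{k}\,\|P\|_2\|x\|$. Therefore
\begin{equation}\label{eq.norm}
\|S_k(P)\|_2\le\sqrt{k}\,\|P\|_2 .
\end{equation}
Finally, $\smin(A)$ is the smallest of the $\min\{p,q\}$ singular values of a
constant $p\times q$ matrix $A$, and
\[
\tau_k(M)=\frac{\smin(S_k(M))}{\sqrt{k}}\quad(k\ge1),\qquad \tau_0(M)=\infty .
\]
Every matrix at spectral distance less than $\smin(A)$ from $A$ has full rank. So
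\eqref{eq.norm} gives, for $M,\wM\in\cP$ and $k\ge1$,
\begin{equation}\label{eq.stable}
\|M-\wM\|_2<\tau_k(M)\quad\Longrightarrow\quad S_k(\wM)\text{ has full rank}.
\end{equation}

\section{Full-Sylvester-rank matrices and their dual minimal bases}\label{sec.full}

This section contains the algebraic part of the proof. We show that a matrix with
full-Sylvester-rank is a minimal basis, and we find the row degrees of its duals.
We first recall why at most two ranks have to be checked.

\begin{lemma}\label{lem.two}
Let $M\in\cP$. If $S_k(M)$ has full rank for each nonzero $k\in J$, then $M$ has
full-Sylvester-rank.
\end{lemma}

\begin{proof}
Injectivity passes from $S_{k+1}(M)$ to $S_k(M)$ because $E_k\subseteq E_{k+1}$.
Surjectivity passes from $S_k(M)$ to $S_{k+1}(M)$ because $G_{k+1}=G_k+\la G_k$
for $k\ge1$.
\end{proof}

The next statement is contained in \cite[Corollary 3.9]{VD} in the uniform case,
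where it is deduced from the finite rank test. We obtain it from Definition
\ref{def.minimal}.

\begin{lemma}\label{lem.onto}
Let $M\in\cP$. If $S_k(M)$ is surjective for some $k\ge1$, then $M$ is a minimal
basis with row degrees $d_1,\dots,d_m$.
\end{lemma}

\begin{proof}
We claim that, for every $u\in\FF(\la)^{1\times m}$ and every $i$,
\begin{equation}\label{eq.key}
uM\text{ is polynomial and }u_i\ne0\quad\Longrightarrow\quad\deg(uM)\ge d_i .
\end{equation}
Indeed, both $e_i$ and $\la^{k+d_i-1}e_i$ belong to $G_k=ME_k$. Multiplying on
the left by $u$, we see that $u_i$ and $\la^{k+d_i-1}u_i$ belong to $(uM)E_k$.
They are therefore nonzero polynomials of degree at most $\deg(uM)+k-1$. Since
the first is a polynomial, the second has degree at least $k+d_i-1$, and
\eqref{eq.key} follows.

By \eqref{eq.key}, $uM=0$ forces $u=0$, so the rows of $M$ are linearly
independent. Taking $u=e_i^T$ shows that the $i$th row has degree exactly $d_i$.
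Any polynomial basis of the row space has the form $UM$, with $U$ a nonsingular
rational matrix. Some term in the expansion of $\det U$ is nonzero, so we may
order this basis in such a way that $U$ has no zero on its diagonal. Then the
$i$th row of $UM$ has degree at least $d_i$, by \eqref{eq.key}. Hence $M$ is
minimal.
\end{proof}

The degrees of the dual bases, found in \cite[Theorem 4.3]{VD} in the uniform
case, can now be read from three kernels.

\begin{lemma}\label{lem.degrees}
If $M\in\cP$ has full-Sylvester-rank, then $M$ is a minimal basis, and each of
its dual minimal bases has $t$ rows of degree $k'-1$ and $n-t$ rows of degree
$k'$.
\end{lemma}

\begin{proof}
Since $S_{k'}(M)$ is surjective, $M$ is a minimal basis by Lemma \ref{lem.onto}.
By \eqref{eq.dim}, the spaces $K_{k'-1}(M)$, $K_{k'}(M)$, $K_{k'+1}(M)$ have
dimensions $0$, $t$, $t+n$. So a polynomial basis of $\mathcal{N}(M)$ has no
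vector of degree less than $k'-1$, and at most $t$ vectors of degree $k'-1$. Its
degree sum is therefore at least $nk'-t$, with equality exactly when its degrees
are those in the statement.

It remains to see that equality occurs. By \eqref{eq.L}, the spaces
$L_{k'-1}(M)\subseteq L_{k'}(M)$ have dimensions $t$ and $n$. Extend a basis of
the first to a basis of the second. These $n$ constant vectors are the leading
coefficients of $t$ vectors of degree $k'-1$ and $n-t$ vectors of degree $k'$ in
$\mathcal{N}(M)$. The latter are linearly independent over $\FF(\la)$, because a
nonzero $n\times n$ minor of their leading coefficients is the leading
coefficient of the corresponding minor of the vectors themselves.
\end{proof}

\section{Perturbations of dual minimal bases}\label{sec.pert}

In this section we prove the main theorem, deduce the statement of \cite{VD}, and
examine the constant in the bound. We need one standard fact about constant
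matrices \cite{Wed73,SS90}.

\begin{lemma}\label{lem.gap}
Let $A,\wA\in\FF^{p\times q}$ have rank $p<q$. If $x\in\ker A$ and $y$ is the
orthogonal projection of $x$ onto $\ker\wA$, then
$\|x-y\|\le\|A-\wA\|_2\,\|x\|/\smin(A)$.
\end{lemma}

\begin{proof}
Let the columns of $U$ and $V$ be orthonormal bases of $\ker A$ and $\ker\wA$,
and let $W=V^*U$. For a unit vector $z$, the squared distance from $Uz$ to
$\ker\wA$ is $1-\|Wz\|^2$, and that from $Vz$ to $\ker A$ is $1-\|W^*z\|^2$.
Since $W$ is square, these two functions of $z$ have the same maximum. The
distance from $Vz$ to $\ker A$ is at most $\|AVz\|/\smin(A)$, and
$\|AVz\|=\|(A-\wA)Vz\|\le\|A-\wA\|_2$.
\end{proof}

Observe that part (b) of the main theorem makes no assumption on the size of the
perturbation.

\begin{theorem}\label{thm.main}
Let $M\in\cP$ have full-Sylvester-rank, let $N$ be any minimal basis dual to $M$,
and, with $J$ as in \eqref{eq.kt}, define the positive numbers
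\[
\rho=\min_{k\in J}\tau_k(M),\qquad \theta=\min_{k\in J}\tau_{k+1}(M).
\]
Then the following hold for every $\wM\in\cP$.
\begin{itemize}
\item[\rm(a)] If $\|M-\wM\|_2<\rho$, then $\wM$ has full-Sylvester-rank.
\item[\rm(b)] If $\wM$ has full-Sylvester-rank, then it is a minimal basis, and
for every $c>1$ it has a dual minimal basis $\wN$, with the same row degrees as
$N$, such that
\begin{equation}\label{eq.main}
\frac{\|N-\wN\|_F}{\|N\|_F}\le\frac{c}{\theta}\,\|M-\wM\|_2 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{eq.stable} and Lemma \ref{lem.two}.

In part (b) we may assume $\wM\ne M$, since otherwise we take $\wN=N$. Let
$x_1^T,\dots,x_n^T$ be the rows of $N$ and let
$\varepsilon_1,\dots,\varepsilon_n$ be their degrees. By Lemma \ref{lem.degrees},
each $\varepsilon_j$ lies in $J$, and $\wM$ is a minimal basis having a dual
minimal basis $B$ with row degrees $\varepsilon_1,\dots,\varepsilon_n$, in this
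order.

For $k=\varepsilon_j+1$ we have $k>\delta/n$, so Lemma \ref{lem.gap} applies to
$S_k(M)$ and $S_k(\wM)$. Together with \eqref{eq.norm}, it shows that the
projection $y_j$ of $x_j\in K_k(M)$ onto $K_k(\wM)$ satisfies
$\|x_j-y_j\|\le\|M-\wM\|_2\|x_j\|/\theta$. Let $Y$ have rows
$y_1^T,\dots,y_n^T$. Squaring and adding gives
\begin{equation}\label{eq.Y}
\frac{\|N-Y\|_F}{\|N\|_F}\le\frac{1}{\theta}\,\|M-\wM\|_2
<\frac{c}{\theta}\,\|M-\wM\|_2 .
\end{equation}

Now put $\wN=Y+sB$, with $s\in\FF$. Then $\wM\wN^T=0$, and the $j$th row of $\wN$
has degree at most $\varepsilon_j$. Choose a nonzero $n\times n$ minor of $B$. It
is the coefficient of $s^n$ in the corresponding minor of $Y+sB$, viewed as a
polynomial in $s$ over $\FF(\la)$. Hence, for all but at most $n$ values of $s$,
the columns of $\wN^T$ form a basis of $\mathcal{N}(\wM)$. Since $B$ is minimal,
this basis has degrees exactly $\varepsilon_1,\dots,\varepsilon_n$ and is minimal
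too. By \eqref{eq.Y}, every sufficiently small such $s$ gives \eqref{eq.main}.
\end{proof}

The theorem of Van Dooren and Dopico follows by taking $c=2$. We state it in
full, writing $\tau_k$ for $\tau_k(M)$, so that the constants can be compared.

\begin{corollary}[{\cite[Theorem 7.1]{VD}}]\label{cor.VD}
In the uniform case, let $M\in\cP$ have full-Sylvester-rank, and let $N$ be a
minimal basis dual to $M$. Let $N_{hr}$ be the constant matrix whose rows are the
leading coefficients of the rows of $N$. Define $\theta_1$ and $\theta_2$ by
\[
\begin{array}{l|l|l}
 & \theta_1 & \theta_2\\ \hline
k'>1,\ t>0 & \min\{\tau_{k'-1},\tau_{k'},\tau_{k'+1}\} & \min\{\tau_{k'},\tau_{k'+1}\}\\
k'=1,\ t>0 & \min\{\tau_{1},\tau_{2}\} & \min\{\tau_{1},\tau_{2}\}\\
t=0 & \min\{\tau_{k'},\tau_{k'+1}\} & \tau_{k'+1}
\end{array}
\]
If $\wM\in\cP$ satisfies
\begin{equation}\label{eq.old}
\|M-\wM\|_2<\frac{\theta_1}{2}\,\frac{\smin(N_{hr})}{\|N\|_F},
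\end{equation}
then $\wM$ has full-Sylvester-rank and has a dual minimal basis $\wN$, of degree
$k'$, with
\[
\frac{\|N-\wN\|_F}{\|N\|_F}\le\frac{2}{\theta_2}\,\|M-\wM\|_2 .
\]
When $t=0$, every row of $N$ and of $\wN$ has degree $k'$.
\end{corollary}

\begin{proof}
In all three cases $\theta_1=\min\{\rho,\theta\}$ and $\theta_2=\theta$. As
$\smin(N_{hr})\le\|N\|_F$, condition \eqref{eq.old} implies $\|M-\wM\|_2<\rho$.
Apply Theorem \ref{thm.main} with $c=2$. The degrees are given by Lemma
\ref{lem.degrees}.
\end{proof}

The following example shows that the radius in \eqref{eq.old} can be arbitrarily
small compared with $\rho$, and that Theorem \ref{thm.main}(b) is false for every
$c<1$.

\begin{example}\label{ex.sharp}
Take $m=1$, $n=3$, and $d_1=2$, so that $k'=t=1$ and $J=\{0,1\}$. For
$0<h,\eta<1$, let
\[
M=\begin{bmatrix}2&\la&2\la^2&0\end{bmatrix},\quad
\wM=\begin{bmatrix}2&\la&2\la^2&\eta\la\end{bmatrix},\quad
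N=\begin{bmatrix}0&0&0&1\\ h\la&-2h&0&0\\ 0&2h\la&-h&0\end{bmatrix}.
\]
The rows of $S_1(M)$ are orthogonal with norms $2,1,2$, and those of $S_2(M)$ are
orthogonal with norms $2,\sqrt5,\sqrt5,2$. Thus $M$ has full-Sylvester-rank and
$\rho=\theta=1$. Since $\|M-\wM\|_2=\eta<1$, so does $\wM$. The rows of $N$ are
independent, have degrees $0,1,1$, and satisfy $MN^T=0$. By Lemma
\ref{lem.degrees}, $N$ is a minimal basis dual to $M$. As $\smin(N_{hr})=h$, the
radius in \eqref{eq.old} is less than $h/2$.

Suppose that, for some fixed $c$ and all small $\eta$, there is a minimal basis
$\wN$ dual to $\wM$ that satisfies \eqref{eq.main}. For fixed $h$ and small
enough $\eta$, the last two rows of $\wN$ are not constant. By Lemma
\ref{lem.degrees} the first row is constant, so it is a multiple of
$[\,0\ \ {-\eta}\ \ 0\ \ 1\,]$. Comparing first rows, we get
\[
\frac{\eta}{\sqrt{1+\eta^2}}\le\|N-\wN\|_F\le c\,\eta\sqrt{1+10h^2}.
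\]
Dividing by $\eta$ and letting first $\eta\to0$ and then $h\to0$ gives $c\ge1$.
\end{example}

\section{Robustness, rank conditions, and genericity revisited}\label{sec.revisit}

We now treat the other principal results of \cite{VD} in the same way. Each
theorem below specializes, in the uniform case, to the result cited in its
heading; versions with separate degree bounds were first given in \cite{DV}. For
$M\in\cP$, let $M_\infty$ be the constant matrix whose $i$th row is the
coefficient of $\la^{d_i}$ in the $i$th row of $M$. In the uniform case this is
the coefficient $M_d$ of $\la^d$. When the row degrees are exactly
$d_1,\dots,d_m$, it is the matrix $M_{hr}$ of the leading coefficients of the
rows.

We begin with the converse of Lemma \ref{lem.onto}. The first two paragraphs of
its proof recover classical properties of minimal bases \cite{For75}.

\begin{lemma}\label{lem.converse}
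If $M\in\cP$ is a minimal basis with row degrees $d_1,\dots,d_m$, then
$\rank M_\infty=m$ and $S_k(M)$ is surjective for some $k\ge1$.
\end{lemma}

\begin{proof}
The implication \eqref{eq.key} holds, since otherwise replacing the $i$th row of
$M$ by $uM$ would give a polynomial basis with a smaller degree sum. Suppose that
$aM_\infty=0$ for a constant row $a\ne0$. Let $e=\max\{d_i:a_i\ne0\}$ and
$u_i=a_i\la^{e-d_i}$. Then $uM$ is polynomial of degree less than $e$, contrary
to \eqref{eq.key}. So $\rank M_\infty=m$.

Next, if $uM$ is polynomial, then so is $u$. Otherwise the strictly proper part
$v$ of $u$ is nonzero, and $vM$ is polynomial of degree less than
$\max\{d_i:v_i\ne0\}$, again contrary to \eqref{eq.key}. Now the submodule
$M\,\FF[\la]^{m+n}$ of $\FF[\la]^m$ is free of rank $m$, because $\FF[\la]$ is a
principal ideal domain. It therefore equals $H\,\FF[\la]^m$ for a nonsingular
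polynomial matrix $H$. As $H^{-1}M$ is polynomial, so is $H^{-1}$. Hence
$M\,\FF[\la]^{m+n}=\FF[\la]^m$.

In particular, the finite-dimensional space $G_0$ lies in $ME_k$ for some
$k\ge1$. Since $M_\infty$ is surjective, cancelling top coefficients gives
$G_{j+1}=G_j+\la^jME_1$ for all $j\ge0$. Therefore $G_k=G_0+ME_k=ME_k$.
\end{proof}

The robustness theorem follows at once. In part (a), a single perturbation
replaces the three constructions used in \cite{VD}.

\begin{theorem}[{\cite[Theorem 6.3]{VD}}]\label{thm.robust}
Let $M\in\cP$ be a minimal basis.
\begin{itemize}
\item[\rm(a)] If $\rank M_\infty<m$, then every neighborhood of $M$ in $\cP$
contains a matrix that is not a minimal basis.
\item[\rm(b)] If $\rank M_\infty=m$, then $S_k(M)$ has full row rank for some
$k\ge1$. For any such $k$, every $\wM\in\cP$ with $\|M-\wM\|_2<\tau_k(M)$ is a
minimal basis with $\rank\wM_\infty=m$.
\end{itemize}
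\end{theorem}

\begin{proof}
(a) By Lemma \ref{lem.converse}, for some $i$ the $i$th row of $M$ has degree
less than $d_i$. Multiply this row by $1+\eta\la$, with $\eta\ne0$ arbitrarily
small. The new matrix lies in $\cP$ and has the same row space and a larger
degree sum, so it is not minimal.

(b) The row degrees of $M$ are $d_1,\dots,d_m$, so Lemma \ref{lem.converse}
provides $k$. By \eqref{eq.stable}, $S_k(\wM)$ is surjective. Apply Lemmas
\ref{lem.onto} and \ref{lem.converse} to $\wM$.
\end{proof}

The finite rank test expresses that the cokernel of $S_k(M)$ is eventually zero.

\begin{theorem}[{\cite[Theorem 3.7]{VD}}]\label{thm.test}
Let $M\in\cP$ have row degrees $d_1,\dots,d_m$, and put $r_0=0$ and
$r_k=\rank S_k(M)$. If $\rank M_\infty<m$, then $M$ is not a minimal basis. If
$\rank M_\infty=m$, then $r_{k+1}=r_k+m$ for some $k\le\delta$, and, for any
$d'\ge0$ with $r_{d'+1}=r_{d'}+m$, the matrix $M$ is a minimal basis if and only
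if $r_{d'}-md'=\delta$.
\end{theorem}

\begin{proof}
The first assertion is in Lemma \ref{lem.converse}, so let $\rank M_\infty=m$.
The codimension of $ME_k$ in $G_k$ is $c_k=mk+\delta-r_k\ge0$, and \eqref{eq.L}
gives
\[
c_k-c_{k+1}=r_{k+1}-r_k-m=n-\dim L_k(M).
\]
The spaces $L_k(M)$ increase with $k$ and lie in $\ker M_\infty$, which has
dimension $n$. So these differences are nonnegative and nonincreasing. Starting
from $c_0=\delta$, the sequence $c_k$ thus decreases strictly for at most
$\delta$ steps and is constant afterwards. Its final value is $c_{d'}$. By Lemmas
\ref{lem.onto} and \ref{lem.converse}, this value is zero exactly when $M$ is a
minimal basis.
\end{proof}

Neither this proof nor those of the two lemmas it uses require $\delta>0$, so
constant matrices are covered too.

To prove genericity one must exhibit Sylvester matrices of full rank. In
\cite{VD} they come from the existence theorem for dual minimal bases with
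prescribed degrees \cite{DDMV}. It is enough, however, to find one example for
each $k$ separately, and no dual basis is needed. The example below adapts the
familiar use of a shift matrix to produce a block Krylov matrix of full rank; its
bidiagonal part is of the same kind as the zigzag matrices of \cite{DDMV}.

\begin{theorem}[{\cite[Theorem 5.1]{VD}}]\label{thm.generic}
The matrices in $\cP$ that do not have full-Sylvester-rank form the zero set of a
nonzero real polynomial in their coefficients (in the real and imaginary parts of
these, if $\FF=\mathbb{C}$).
\end{theorem}

\begin{proof}
Let $f_k(M)$ be the sum of the squared moduli of the maximal minors of $S_k(M)$.
By Lemma \ref{lem.two}, the set in question is the zero set of the product of the
$f_k$ over the nonzero $k\in J$. So it suffices to find, for a given $k\ge1$, one
$M\in\cP$ for which $S_k(M)$ has full rank.

Consider the $\FF[\la]$-linear map
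\[
\varphi:\FF[\la]^m\to\FF[\la]/(\la^\delta),\qquad
\varphi(y)=\sum_{i=1}^m\la^{d_1+\dots+d_{i-1}}\,y_i .
\]
It annihilates the vectors $p_i=\la^{d_i}e_i-e_{i+1}$, $1\le i\le m$, where
$e_{m+1}=0$. It maps the monomial basis of $G_0$ to $1,\la,\dots,\la^{\delta-1}$,
so we can choose $q_1,\dots,q_n\in G_0$ with $\varphi(q_j)=\la^{(j-1)k}$ modulo
$\la^\delta$. Let $M=[\,p_1\ \cdots\ p_m\ \ q_1\ \cdots\ q_n\,]\in\cP$. The first
$m$ columns of $M$ form a nonsingular triangular matrix, so $ME_k\cap\ker\varphi$
has dimension at least $mk$. The last $n$ columns show that $\varphi(ME_k)$
contains the classes of $1,\la,\dots,\la^{nk-1}$. Hence
$\rank S_k(M)\ge mk+\min\{nk,\delta\}$, which is full rank by \eqref{eq.dim}.
\end{proof}

\section{Conclusions}\label{sec.concl}

The perturbation theorem for minimal bases dual to full-Sylvester-rank matrices
has been derived from the definition of a minimal basis, a dimension count, and
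an orthogonal projection. The dual basis need not be well conditioned, because
among polynomial null vectors with the right degree bounds minimality is just
linear independence, and this can be restored by an arbitrarily small change. As
a result, the bound holds for any two matrices in $\cP$ with full-Sylvester-rank
and with any factor $c>1$. Example \ref{ex.sharp} excludes $c<1$; we make no
claim about $c=1$ itself. Regarding Sylvester matrices as multiplication maps has
also given short proofs of the robustness criterion, the finite rank test, and
the genericity theorem.

\end{document}
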